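# Output-linear ERM for data-driven algorithm design with polynomial boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning an algorithm by empirical risk minimization (ERM) means minimizing a sum of piecewise functions of $d$ real parameters. Balcan, Seiler and Sharma showed that, when the piece boundaries are linear, this takes time at most quadratic in the number of pieces that occur. We allow polynomial boundaries and make the dependence on the number of pieces near-linear. Our main algorithm lists the $R$ full-dimensional sign cells of $t$ polynomials of degree $\Delta$ in deterministic time $\tilde O(tR)$, with no general position assumption. The exponents of $t$ and $R$ do not depend on $d$ or $\Delta$. The previous general bound had order $t^{d+1}$, however small $R$ is. We derive ERM algorithms for nonconvex piecewise polynomial losses, and prove conditional lower bounds for the main factors in their running time. The key ingredient is a canonical representation of a cell as a signed sum of simple sets, whose total length over all cells is linear in $R$.

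## 1 Introduction

In data-driven algorithm design, the parameters of an algorithm are learned from sample instances of the application at hand [GR16]. On one instance, the loss as a function of the parameters is called the dual function. It is usually piecewise simple, since the algorithm changes its behavior only when some comparison changes its outcome. This structure yields general sample complexity bounds [BDD+21]. Much less is known about the time needed to minimize the sum of $m$ dual functions.

Balcan, Seiler and Sharma [BSS24] proposed measuring this time against the number $R_\Sigma$ of pieces of the sum, which is often far below its worst-case value. For linear boundaries they gave an output-sensitive cell enumeration algorithm (their Theorem 3.2). From it they obtained ERM in time $\tilde O(m\,t_{\rm LRS}R_\Sigma^2)$, given the pieces of each instance (their Theorem 3.4 and Table 1). Here $t_{\rm LRS}$ bounds the number of candidate boundaries of one piece of one instance.

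Their method needs convex pieces, because it finds boundaries by linear programming. Boundaries are curved as soon as parameters multiply each other. This happens when a linkage rule and a metric are learned together [BDL20], and in numerical linear algebra [BIW22]. In that setting we know of no earlier algorithm that enumerates cells in time $f(d)\,\mathrm{poly}(t,R)$, even for quadratic boundaries. We give one that is near-linear in both $t$ and $R$.

| Problem | Prior work | This paper |
|---|---|---|
| Cells of $t$ polynomials | $\tilde O(t^{d+1})$ [BPR06]; $\tilde O(tR)$ for hyperplanes [Sle99] | $\tilde O(tR)$ |
| ERM with $t$ polynomial boundaries per instance, one piece per sign vector | $\tilde O((mt)^{d+1})$ for piecewise constant losses [BPR06] | $\tilde O(mtR_\Sigma)$ |
| ERM for polynomial execution trees of length $T$ and width $s$ | worst-case bounds only | $\tilde O(mT(s\log 2s)^dR_\Sigma)$ |
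| ERM for convex polyhedral pieces with at most $s$ facets | $\tilde O(m\,t_{\rm LRS}R_\Sigma^2)$ [BSS24] | $\tilde O(m\,t_{\rm LRS}\,sR_\Sigma)$ |

*Table 1. Running times. The notation $\tilde O$ hides a function of $d$ and $\Delta$, logarithms, and a fixed polynomial in the bit length of a coefficient.*

### 1.1 Our contributions

1. We enumerate the cells of any $t$ polynomials, with a rational point in each, in time $\tilde O(tR)$ (Theorem 3.6). Writing down the sign vectors already takes $tR$ bits.
2. We implement ERM in time near-linear in $R_\Sigma$ (Theorem 3.7). Pieces may be curved and disconnected. The loss on a piece may be any polynomial of degree at most $\Delta$, and the optimal value is computed exactly.
3. In the setting of [BSS24], we show that the pieces of the sum have $O(sR_\Sigma\log 2R_\Sigma)$ facets in total, for any number of instances (Theorem 3.8). This replaces a factor $R_\Sigma$ in their running time by $s$, a property of a single instance.
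4. For quadratic boundaries, we show that the exponent of $mR_\Sigma$ cannot be reduced under the Strong Exponential Time Hypothesis (SETH). We also show that an exponent $\Omega(d)$ on the width is necessary under the Exponential Time Hypothesis (ETH). See Section 5.

The results have two limitations. The hidden factor in Theorems 3.6 and 3.7 is doubly exponential in $d$, so linear programming remains preferable for convex polyhedral pieces. Also, as in [BSS24], we consider only full-dimensional pieces and ignore parameters lying exactly on a boundary.

### 1.2 Key insights and challenges

It is natural to add the polynomials one at a time and ask which existing cells are split. For a single cell given by quadratic inequalities, this question is W[1]-hard in $d$ (see Theorem 5.2). One could instead maintain the whole arrangement as a cell complex. But a complex can need $\Omega(t^{d-2})$ faces when there are only $t+1$ sign vectors (Example 2).

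We store each cell as a *signed* sum of sets of bounded complexity. A step function of one variable is determined by its value at $-\infty$ and its jumps. Applying this to one coordinate after another gives a canonical expansion, which depends linearly on the function. To intersect a cell with $\{p>0\}$, we intersect each term separately. The result is empty exactly when everything cancels.

The main issue is the length of these expansions. Consider the matrix of coefficients, with one row per cell and one column per term. Since cells are disjoint, each column has at most $2^d$ nonzero entries. The row space has dimension $R$, and it has another basis in which every function involves only a few of the polynomials. Each such function has a short expansion. Hence only $O(R)$ columns are nonzero, and the matrix has $O(R)$ nonzero entries for fixed $d$ and $\Delta$.

### 1.3 Related work

*Data-driven algorithm design.* The closest work is [BSS24], whose output-sensitive formulation we follow. Execution trees were used for parameter tuning in [BDL20]. Recently, Sharma [Sha26] proved hardness of ERM for several concrete families, along with smoothed and output-sensitive bounds for particular ones, such as scalar Lasso tuning.

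*Cell enumeration.* Output-sensitive algorithms for hyperplanes appear in [AF96, Sle99, RC18]. For polynomials, all sign conditions can be listed with $t^{d+1}\Delta^{O(d)}$ arithmetic operations [BPR06, Chapter 13]. In three dimensions, vertical decompositions have size bounds sensitive to the number of vertices [AES26], which is a different measure from the number of sign vectors.

*Origins of the techniques.* Our projection step is that of cylindrical algebraic decomposition for open cells [Col75, McC93]. We only ever compute it for a bounded number of polynomials at once. For hyperplanes, Varchenko and Gelfand [VG87] studied products of Heaviside functions and alternating sums around flags, and our coefficients are a curved analogue of those sums. Signed decompositions of polytopes are classical [Law91].

Keeping only realized sign conditions, with a matching set of products, is the idea behind sign determination on finite sets [BKR86; BPR06, Chapter 10]. Lemma 3.4 is the known linear algebra proof of the Sauer–Shelah lemma [Smo97]. Goaoc et al. [GMP+15] study short inclusion–exclusion formulas when the Venn diagram is given. What is new here is the linear bound on the total length of a canonical signed representation, and its use to discover the cells.

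## 2 Preliminaries

### 2.1 Piecewise structure with polynomial boundaries

All polynomials have integer coefficients. A polynomial has *size* $(D,B)$ if its total degree is at most $D$ and its coefficients have at most $B$ bits. Input polynomials have size $(\Delta,L)$, and those used in inequalities are nonzero. Logarithms are to base 2.

The parameter $x$ ranges over a nonempty domain $\mathcal P\subseteq\mathbb R^d$ defined by at most $2d$ strict polynomial inequalities. Examples are $\mathbb R^d$, a box, a simplex and a ball. We write $\mathbb I_S$ and $\mathbb I\{\cdot\}$ for indicator functions, and identify sets or functions that agree almost everywhere.

A *cell* of $p_1,\dots,p_t$ is a nonempty set $\{x\in\mathcal P:\sigma_ip_i(x)>0\text{ for all }i\}$ with $\sigma\in\{\pm1\}^t$. A cell may have several connected components. A set is *$s$-simple* if, within $\mathcal P$, it agrees almost everywhere with a Boolean combination of at most $s$ sets $\{p>0\}$ with $\deg p\le\Delta$.

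**Definition 1 (Execution tree).** An *execution tree* is a finite binary tree. Each internal node holds a test $p_1>0\wedge\dots\wedge p_k>0$, which sends $x$ to its yes-child or its no-child. Each leaf holds a polynomial, which gives the nonnegative loss $u(x)$ for the parameters reaching it. The *region* of a node is the set of $x\in\mathcal P$ that reach it.

The tree has *length* at most $T$ if each root-to-leaf path carries at most $T$ inequalities. It has *width* at most $s$ if each test has at most $s$ inequalities and each leaf region is $s$-simple. We take $T,s\ge1$.

Given trees for dual functions $u_1,\dots,u_m$, a *piece* of their sum is an intersection of $m$ leaf regions, one per tree, that has positive measure. Let $R_\Sigma$ be the number of pieces. Let $R_\pm\ge R_\Sigma$ be the number of cells of all the test polynomials together. ERM asks for
$$\mathrm{OPT}=\operatorname*{ess\,inf}_{x\in\mathcal P}\ \sum_{i=1}^m u_i(x).$$
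This equals the infimum over parameters at which no test polynomial vanishes. Two cases correspond to [BSS24].

* *Sign vectors.* An instance has $t$ boundary polynomials and one piece function for each sign vector. This is their Definition 1 with polynomial thresholds. Testing the boundaries in turn gives $T=t$ and $R_\pm=R_\Sigma$.
* *Lists of pieces.* Each piece of each instance is listed by at most $s$ inequalities, as in their Theorem 3.4. Testing the pieces in turn gives width $s$, and $T$ is the length of the list. Then $R_\Sigma$ counts the pieces of the overlay.

Trees are accessed by following pointers and need not be read in full.

### 2.2 Output-sensitive parameterized complexity

An algorithm is *output-polynomial fixed-parameter tractable* (OFPT) if its running time is a function of the parameter times a fixed polynomial in the input and output sizes [BSS24]. Our parameter is $(d,\Delta)$.

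We write $\kappa$ for a quantity bounded by $(2\Delta)^{2^{O(d)}}$, which may change between occurrences. Time $\tilde O(X)$ means $\kappa X(L+\log 2X)^{O(1)}$ bit operations, with an absolute constant in the exponent. We use three standard facts.

* **(F1)** Any $n\ge1$ polynomials of degree at most $\Delta$ in $d$ variables have at most $(11\Delta n)^d$ cells [War68].
* **(F2)** A polynomial of size $(D,B)$ in at most $d$ variables can be factored over $\mathbb Z$ in deterministic time $(2D)^{\mathrm{poly}(d)}B^{O(1)}$ [Len84]. Its factors have size $(D,B+O(dD))$. Resultants and discriminants of polynomials of size $(D,B)$ have size $(2D^2,O(D(B+dD)))$ and can be computed in the same time [BPR06, Chapter 8].
* **(F3)** For a nonzero univariate polynomial of size $(D,B)$, all real roots lie in $(-2^M,2^M)$ and distinct roots are more than $2^{-M}$ apart, for an explicit $M=(2D)^{O(1)}B$. The real roots can be isolated and approximated to $N$ bits in time $\mathrm{poly}(D,B,N)$ [BPR06, Chapter 10].

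## 3 Output-sensitive cell enumeration and ERM

### 3.1 A normal form for piecewise constant functions

Let $Q$ be a finite set of nonzero polynomials in $x_1,\dots,x_k$, and let $U(Q)\subseteq\mathbb R^k$ be the set where none of them vanishes. A function is *$Q$-regular* if it agrees almost everywhere with a locally constant map $U(Q)\to\mathbb Q$. Its values on $U(Q)$ always refer to this map. The functions that are regular for some $Q$ form a $\mathbb Q$-algebra $\mathcal C_k$, with $\mathcal C_0=\mathbb Q$.

Write $x=(x',x_k)$. Let $\mathrm{Irr}(Q)$ be the set of nonconstant irreducible factors of members of $Q$. Irreducible polynomials are always normalized to have a positive lexicographically leading coefficient. Let $\mathrm{Proj}(Q)\subset\mathbb Z[x']$ consist of

* the members of $\mathrm{Irr}(Q)$ that do not involve $x_k$, and
* the leading coefficients, discriminants and pairwise resultants, with respect to $x_k$, of the other members.

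By Gauss's lemma, those other members are irreducible and pairwise coprime over $\mathbb Q(x')$. So no member of $\mathrm{Proj}(Q)$ is zero. At any $x'\in U(\mathrm{Proj}(Q))$, the product of the members of $\mathrm{Irr}(Q)$ is nonzero, keeps its degree in $x_k$, and has no repeated complex root. Continuity of roots gives the following property.

> $(*)$ Over a small ball around any point of $U(\mathrm{Proj}(Q))$, the complement of $U(Q)$ is a finite union of disjoint graphs of continuous functions. Exactly one member of $\mathrm{Irr}(Q)$ vanishes on each graph.

**Definition 2 (Walls).** A *wall at level $k$* is either the symbol $\bot$ or a pair $w=(q,j)$, where $q\in\mathbb Z[x_1,\dots,x_k]$ is irreducible and $1\le j\le\deg_{x_k}q$. The wall *belongs to $Q$* if it is $\bot$ or if $q\in\mathrm{Irr}(Q)$.

For $w=(q,j)$, let $\xi_w(x')$ be the $j$-th smallest real root of $q(x',\cdot)$, when that root exists. Put
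$$H_w(x)=\mathbb I\{\xi_w(x')\text{ exists and }x_k>\xi_w(x')\},\qquad H_\bot=1.$$

By $(*)$, $H_w$ is regular for $\{q\}\cup\mathrm{Proj}(\{q\})$, a set of at most three polynomials.

Given $h\in\mathcal C_k$ and a wall $w$, choose $Q$ so that $h$ is $Q$-regular and $w$ belongs to $Q$. For $x'\in U(\mathrm{Proj}(Q))$, the function $h(x',\cdot)$ is a step function. We define $\tau_w^\pm h(x')$ as follows.

* For $w=(q,j)$, they are its right $(+)$ and left $(-)$ limits at $\xi_w(x')$. Both are $0$ if the root does not exist.
* For $w=\bot$, $\tau_\bot^+h(x')$ is its limit at $-\infty$, and $\tau_\bot^-h=0$.

By $(*)$, the functions $\tau_w^\pm h$ are $\mathrm{Proj}(Q)$-regular. As elements of $\mathcal C_{k-1}$ they do not depend on the choice of $Q$. The maps $\tau_w^\pm:\mathcal C_k\to\mathcal C_{k-1}$ are linear and multiplicative. Let $\partial_w=\tau_w^+-\tau_w^-$ be the jump across $w$.

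**Definition 3 (Normal form).** A *flag* is a sequence $\phi=(w_1,\dots,w_d)$ in which $w_k$ is a wall at level $k$. Put
$$H_\phi(x)=\prod_{k=1}^dH_{w_k}(x_1,\dots,x_k),\qquad \lambda_\phi(h)=\partial_{w_1}\cdots\partial_{w_d}h\in\mathbb Q .$$
The *normal form* of $h\in\mathcal C_d$ is the list of pairs $(\phi,\lambda_\phi(h))$ with $\lambda_\phi(h)\ne0$. Its length is the *weight* $\|h\|$. The weight of a set is that of its indicator.

For a set $Q$ of polynomials in $d$ variables, put $Q_d=Q$ and $Q_{k-1}=\mathrm{Proj}(Q_k)$. Let $\Phi(Q)$ be the set of flags in which each $w_k$ belongs to $Q_k$.

**Lemma 3.1.** *Let $h\in\mathcal C_d$ be $Q$-regular.*

*(a) We have $\lambda_\phi(h)=0$ for $\phi\notin\Phi(Q)$, and*
$$h=\sum_\phi\lambda_\phi(h)H_\phi. \tag{1}$$
*In particular, $h=0$ if and only if its normal form is empty.*

*(b) Suppose $Q$ has at most $n$ members, each of size $(D,B)$. Then all members of the sets $Q_k$ and $\mathrm{Irr}(Q_k)$ have size $(D',D'B)$, where $D'=(2D)^{2^{O(d)}}$ does not depend on $n$. The set $\Phi(Q)$ has at most $(2nD)^{2^{O(d)}}$ members and can be computed in time $(2nD)^{2^{O(d)}}B^{O(1)}$.*

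*Proof.* (a) Let $w=(q,j)$ be a wall at level $d$ with $q\notin\mathrm{Irr}(Q)$. For $x'\in U(\mathrm{Proj}(Q\cup\{q\}))$, property $(*)$ shows that $(x',\xi_w(x'))$ lies in $U(Q)$ whenever the root exists. Since $h$ is constant near that point, $\partial_wh=0$.

For $x'\in U(\mathrm{Proj}(Q))$, each breakpoint of $h(x',\cdot)$ equals $\xi_w(x')$ for exactly one wall $w$ belonging to $Q$. A step function equals its value at $-\infty$ plus the jumps to the left of its argument. Therefore
$$h=\sum_w(\partial_wh)H_w,$$
where the sum is over the walls belonging to $Q$. Each $\partial_wh$ in this sum is $Q_{d-1}$-regular, and induction on $d$ proves (a).

(b) By (F2), one projection turns $n$ polynomials of size $(D,B)$ into $O(n^2D^2)$ polynomials of size $(2D^2,O(dD^2B))$. At most $1+nD$ walls belong to $Q$. Iterating $d$ times gives the bounds. ∎

**Example 1.** Let $q=x_1^2+x_2^2-1$. The unit disk has weight 4, and (1) reads
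$$\mathbb I\{q<0\}=\big(\mathbb I\{x_1>-1\}-\mathbb I\{x_1>1\}\big)\big(H_{(q,1)}-H_{(q,2)}\big).$$
Two of these four products are zero functions, so the $H_\phi$ are not linearly independent. We use only that the coefficients $\lambda_\phi(h)$ depend linearly on $h$ and determine it.

For $\epsilon\in\{\pm1\}^d$, write $\tau_\phi^\epsilon=\tau_{w_1}^{\epsilon_1}\cdots\tau_{w_d}^{\epsilon_d}$. Then
$$\lambda_\phi=\sum_{\epsilon}\epsilon_1\cdots\epsilon_d\,\tau_\phi^\epsilon. \tag{2}$$

**Lemma 3.2.** *Let $h_1,\dots,h_r\in\mathcal C_d$ be indicators of pairwise disjoint sets. For every flag $\phi$, the numbers $\lambda_\phi(h_i)$ are integers and $\sum_i|\lambda_\phi(h_i)|\le2^d$.*

*Proof.* Each $\tau_\phi^\epsilon:\mathcal C_d\to\mathbb Q$ is linear and multiplicative. Since $h_i^2=h_i$, it sends $h_i$ to $0$ or $1$. Since $h_ih_j=0$ for $i\ne j$, it sends at most one $h_i$ to $1$. Now apply (2). ∎

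The next lemma supplies all the operations our algorithms need. It is proved in Appendix A.

**Lemma 3.3.** *Let $C$ be a set of positive measure that is a Boolean combination of any number of sets $\{q>0\}$, with each $q$ of size $(\Delta,L)$. Let $p$ have size $(\Delta,L)$. From the normal form of $h=\mathbb I_C$, each of the following can be computed in time $\tilde O(\|h\|)$:*

*(a) the normal form of $h\cdot\mathbb I\{p>0\}$;*

*(b) a rational point of $C$ at which no nonzero polynomial of size $(\Delta,L)$ vanishes;*

*(c) the essential infimum of $p$ on $C$, as a real algebraic number or $-\infty$.*

### 3.2 The total weight of a partition

The *atoms* of sets $S_1,\dots,S_n$ are the sets of positive measure obtained by intersecting $\mathcal P$ with either $S_i$ or its complement, for every $i$. Call an index set $J$ *shattered* if the sets $S_i$ with $i\in J$ have $2^{|J|}$ atoms. Put $g_J=\mathbb I_{\mathcal P}\prod_{i\in J}\mathbb I_{S_i}$.

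**Lemma 3.4.** *Suppose there are $R$ atoms, and let $V$ be the span of their indicators. Then $V$ has a basis of $R$ functions $g_J$ with $J$ shattered. Each such $J$ has $|J|\le\log R$.*

*Proof.* The space $V$ has dimension $R$ and is spanned by all the $g_J$. If $J$ is not shattered, then for some $K\subseteq J$,
$$\mathbb I_{\mathcal P}\prod_{i\in K}\mathbb I_{S_i}\prod_{i\in J\setminus K}(\mathbb I_{S_i}-1)=0 .$$
Expanding expresses $g_J$ through functions $g_{J'}$ with $J'\subsetneq J$. By induction, the $g_J$ with $J$ shattered span $V$, so they contain a basis. A shattered set satisfies $2^{|J|}\le R$. ∎

**Theorem 3.5.** *Let $S_1,\dots,S_n$ be $s$-simple sets with $R$ atoms. Any family of pairwise disjoint unions of atoms has total weight at most $\kappa(s\log 2s)^dR$. In particular, the $R$ cells of any set of polynomials of degree at most $\Delta$ have total weight at most $\kappa R$.*

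*Proof.* Let $\mathcal B$ be the basis from Lemma 3.4. Let $\Psi$ be the set of flags that occur in the normal form of some member of $\mathcal B$. By linearity, $\lambda_\phi$ vanishes on all of $V$ when $\phi\notin\Psi$. By Lemma 3.2, each flag in $\Psi$ occurs for at most $2^d$ members of the disjoint family. So the total weight is at most
$$2^d|\Psi|\le 2^dR\,\max_{g_J\in\mathcal B}\|g_J\|. \tag{3}$$

If $J\ne\emptyset$ is shattered, the at most $s|J|$ polynomials describing its sets have at least $2^{|J|}$ cells. By (F1), $2^{|J|}\le(11\Delta s|J|)^d$. Hence $|J|\le v$ for some $v=O(d\log(2d\Delta s))$.

Suppose first that $s=1$. Counting the inequalities of $\mathcal P$, each $g_J\in\mathcal B$ is regular for at most $v+2d\le\kappa$ polynomials of degree at most $\Delta$. Lemma 3.1 gives $\|g_J\|\le\kappa$, and (3) proves this case.

For general $s$, each $g_J\in\mathcal B$ is the indicator of a union of cells of at most $vs$ polynomials. The case $s=1$, applied to these polynomials, and (F1) give
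$$\|g_J\|\le\kappa(11\Delta vs)^d\le\kappa(s\log 2s)^d .$$
Substituting into (3) completes the proof. ∎

### 3.3 Enumerating the cells

The basis $\mathcal B$ is needed only in the analysis. The algorithm itself is plain incremental refinement, with every function stored in normal form.

> **Algorithm 1: SignedPartitionRefinement**
>
> **Input:** polynomials $p_1,\dots,p_t$ and the domain $\mathcal P$.
>
> 1. Start with a list containing only $\mathbb I_{\mathcal P}$.
> 2. For $i=1,\dots,t$, replace each $h$ in the list by $h^+=h\cdot\mathbb I\{p_i>0\}$ and $h^-=h-h^+$. Discard those with empty normal form. Record the sign and the parent of each survivor.
> 3. For each $h$ in the final list, output its sign vector and a point given by Lemma 3.3(b).

**Theorem 3.6.** *Let $p_1,\dots,p_t$ be any nonzero polynomials of size $(\Delta,L)$ in $d$ variables, with $R$ cells. Algorithm 1 outputs the sign vector and a rational point of every cell in deterministic time*
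$$(2\Delta)^{2^{O(d)}}\cdot tR\cdot(L+\log 2t)^{O(1)} .$$
*In particular, cell enumeration for polynomials is OFPT.*

*Proof.* The normal form of the constant $1$ is the flag $(\bot,\dots,\bot)$ with coefficient $1$. At most $2d$ applications of Lemma 3.3(a) produce $\mathbb I_{\mathcal P}$ from it. All weights at this stage are at most $\kappa$, by Lemma 3.1.

By induction and Lemma 3.1(a), after round $i$ the list holds exactly the cells of $p_1,\dots,p_i$. Here we use that a set defined by strict inequalities is nonempty if and only if it has positive measure. There are at most $R$ such cells, and their total weight is at most $\kappa R$ by Theorem 3.5.

Subtraction of normal forms is coefficientwise. So by Lemma 3.3(a), each round takes time $\tilde O(R)$. Step 3 takes time $\tilde O(tR)$, by following the parent records and using Lemma 3.3(b). Finally, $\log R\le d\log(11\Delta t)$ by (F1). ∎

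**Example 2.** Let $d\ge3$, and write the parameter as $(x,y,z)$ with $x\in(0,1)^{d-2}$. Take affine functions $\ell_1,\dots,\ell_t$ that have absolute value below $1$ on this cube and cut it into $\Theta(t^{d-2})$ regions. Up to clearing denominators, put
$$p_i=\ell_i(x)y^2-4(z-iy)^2.$$
If $p_i>0$ then $|z-iy|<|y|/2$. So the sets $\{p_i>0\}$ are disjoint, $R\le t+1$, and Algorithm 1 takes time $\tilde O(t^2)$ in every dimension.

On the other hand, the closure of $\{p_i>0\}$ meets $\{y=z=0\}$ in $\{\ell_i\ge0\}$. Any cell complex in which these closures are subcomplexes therefore has $\Omega(t^{d-2})$ faces.

### 3.4 ERM in the statistical learning setting

**Theorem 3.7.** *Let $u_1,\dots,u_m$ be given by execution trees of length at most $T$ and width at most $s$, and put*
$$W=\min\{R_\pm,\ (s\log 2s)^dR_\Sigma\}.$$
*In deterministic time $\tilde O(mTW)$ one can compute all pieces of $\sum_iu_i$ in normal form, a rational point and the loss polynomial of each piece, and the exact value $\mathrm{OPT}$.*

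*For piecewise constant losses, one of these points attains $\mathrm{OPT}$. In general, a rational point with loss at most $\mathrm{OPT}+2^{-N}$ can be found at the cost of a further factor $N^{O(1)}$. The algorithm does not need to know $s$ or $W$.*

*Proof.* We process the instances in order. We maintain a pair $(h,F)$ for each piece of the partial sum, where $h$ is its indicator and $F$ is its loss polynomial. The initial pair is $(\mathbb I_{\mathcal P},0)$.

To add instance $i$, send every pair to the root of its tree. At a node with test $p_1>0\wedge\dots\wedge p_k>0$, compute
$$h_0=h,\qquad h_j=h_{j-1}\,\mathbb I\{p_j>0\}\quad(j=1,\dots,k),$$
stopping early if some $h_j$ is zero. Send $h_k$ to the yes-child and $h-h_k$ to the no-child, discarding zero functions. At a leaf, add its polynomial to $F$. The surviving pairs are exactly the pieces of the next partial sum.

To bound the time, give the $j$-th inequality of a node the *position* $j+a$, where $a$ is the number of inequalities at its proper ancestors. Positions lie in $\{1,\dots,T\}$. Fix an instance $i$ and a position. No node with an inequality in this position is an ancestor of another, so these nodes have disjoint regions. Hence the functions $h_{j-1}$ multiplied at this position, over all nodes and all pairs, are indicators of disjoint sets. We bound their total weight in two ways.

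First, these sets are unions of cells of the test polynomials. Theorem 3.5 bounds their total weight by $\kappa R_\pm$.

Second, consider the family of all leaf regions of all trees. For each leaf of tree $i$ below a node at the fixed position, add one more set: the intersection of that leaf's region with the prefix $\{p_1>0,\dots,p_{j-1}>0\}$ of the node's test. All sets in the family are $2s$-simple. Each piece of the full sum lies in a single leaf region of tree $i$, so at most one added set cuts it. The family therefore has at most $2R_\Sigma$ atoms. Each $h_{j-1}$ is the indicator of a union of these atoms. Theorem 3.5 bounds the total weight by $\kappa(s\log 2s)^dR_\Sigma$.

By Lemma 3.3(a), the multiplications for one instance and one position take time $\tilde O(W)$. Each subtraction can be charged to the multiplications that read $h_0$ and produced $h_k$. Summing over instances and positions gives $\tilde O(mTW)$.

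The final pieces also have total weight at most $\kappa W$, and each $F$ has size $(\Delta,L+O(\log m))$. Parts (b) and (c) of Lemma 3.3 give a point and the essential infimum of $F$ on every piece. The least of these values, found using (F3), is $\mathrm{OPT}$.

For the last claim, choose a dyadic number $b\in(\mathrm{OPT},\mathrm{OPT}+2^{-N}]$. By (F3), $\kappa(L+\log m)+O(N)$ bits suffice. An optimal piece meets $\{b-F>0\}$ in a set of positive measure. Parts (a) and (b) of Lemma 3.3 find a point in this set. ∎

**Remark 1 (Implicit trees and online learning).** The algorithm visits at most $R_\Sigma$ root-to-leaf paths of each tree. A tree given by a program can therefore be generated on demand, using at most $R_\Sigma$ symbolic runs. The instances may also arrive online. Updating the partition in round $i$ takes time $\tilde O(TW_i)$, where $W_i$ is the value of $W$ for the first $i$ instances.

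### 3.5 Linear boundaries

For convex polyhedral pieces, linear programming needs only facets. Counting facets in place of flags removes the factor $s^d$.

**Theorem 3.8.** *Let $\mathcal P$ be a convex polyhedron with any number of facets. Suppose each of $m$ instances subdivides $\mathcal P$ into convex polyhedra with at most $s$ facets each. Then the $R_\Sigma$ pieces of the overlay have at most $2sR_\Sigma\log(2R_\Sigma)$ facets in total.*

*Proof.* Apply Lemma 3.4, which does not use the description of $\mathcal P$, to the pieces of all the instances. The atoms are the pieces of the overlay. A basis function with $J\ne\emptyset$ is the indicator of a convex polyhedron with at most $s\log R_\Sigma$ facets. For $J=\emptyset$ the polyhedron is $\mathcal P$. It has at most $sR_\Sigma$ facets, since each contains a facet of a piece of the first instance. So the basis polyhedra have at most $sR_\Sigma\log(2R_\Sigma)$ facets altogether.

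Orient each hyperplane $G$ arbitrarily. Let $\partial_G$ be the linear map sending $h\in V$ to its jump across $G$, a function defined almost everywhere on $G$. It sends the indicator of a convex polyhedron to plus or minus the indicator of its facet in $G$, or to zero if there is no such facet. Thus $\operatorname{rank}\partial_G$ is at most the number of basis polyhedra with a facet in $G$.

Suppose $n_G$ pieces of the overlay have a facet in $G$. At least half of them lie on the same side of $G$. Their facets have disjoint relative interiors, so their images under $\partial_G$ are linearly independent. Hence $n_G\le2\operatorname{rank}\partial_G$. Summing over $G$ proves the theorem. ∎

The analysis of [BSS24, Theorems 3.2 and 3.4] charges $\tilde O(m\,t_{\rm LRS})$ time to each facet of each piece of the overlay, and bounds the number of facets by $O(R_\Sigma^2)$. Theorem 3.8 improves the resulting bound to $\tilde O(m\,t_{\rm LRS}\,sR_\Sigma)$, with their $d^{O(d)}$ dependence on the dimension.

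## 4 Greedy heuristics, graph learning and clustering

We illustrate Theorem 3.7 on three families with curved boundaries. Each instance has $n$ items or points. Comparisons between identical polynomials are decided by a fixed rule.

* *Greedy heuristics* (compare [GR16]). Items are sorted by scores of degree at most $\Delta$ in the parameters, and the output depends only on the order.
* *Threshold graphs* (compare [BS21]). The parameters are the entries of a matrix $A$. Points $a,b$ are joined when $\|A(a-b)\|_2^2<1$, and the output depends only on the graph.
* *Linkage-based clustering* [BDL20]. Clusters $X,Y$ are compared by $\sum_i\alpha_iD_i(X,Y;\sum_j\beta_j\delta_j)$, where the $\delta_j$ are metrics and both $\alpha$ and $\beta$ are tuned. Each $D_i$ returns the distance of a pair of points determined by the order of the distances, as single and complete linkage do. This family is noted in [BSS24] to fall outside their framework.

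**Corollary 4.1.** *Apart from at most $R_\Sigma$ symbolic runs and loss evaluations per instance, ERM over $m$ instances takes time*

1. *$\tilde O(mnR_\Sigma)$ for greedy heuristics, where $R_\Sigma$ counts the $m$-tuples of orders that occur;*
2. *$\tilde O(mn^2R_\Sigma)$ for threshold graphs, where $R_\Sigma$ counts the $m$-tuples of graphs that occur;*
3. *$\tilde O(mn^3\min\{R_\pm,(n^3\log n)^dR_\Sigma\})$ for linkage-based clustering, where $R_\Sigma$ counts the $m$-tuples of execution paths that occur.*

*Proof.* For (1), use the tree of merge sort, which has $T=O(n\log n)$. For (2), test every pair of points, so $T=O(n^2)$. In both cases a leaf determines the sign of every test polynomial of its tree, so $R_\pm=R_\Sigma$.

For (3), first sort the pairwise distances using tests linear in $\beta$. Each $D_i(X,Y;\cdot)$ is then a known linear form in $\beta$. Each of the $n-1$ merges is selected by $O(n^2)$ quadratic tests. Hence we may take $s=T=O(n^3)$. ∎

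## 5 Lower bounds

Both bounds hold for quadratic boundaries and $0$–$1$ losses, even if only the value $\mathrm{OPT}$ is required. The first shows that the exponent of $mR_\Sigma$ in Theorem 3.7 cannot be lowered.

**Theorem 5.1.** *Assume SETH. Let $\varepsilon>0$, and let $f$ be a tower of exponentials of any fixed height. No algorithm computes $\mathrm{OPT}$ in time $f(d)L^{O(1)}(m+R_\Sigma)^{2-\varepsilon}$, even when each instance has a single quadratic boundary.*

*Proof.* Chen [Che20] proved that under SETH there is a constant $c$ with the following property. Given sets $A,B\subset\mathbb Z^k$ of $n$ vectors each, with $k=c^{\log^*n}$ and $O(\log n)$-bit entries, computing $\max_{a\in A,b\in B}a\cdot b$ requires time $n^{2-o(1)}$.

Let $K\ge1$ bound the absolute values of the entries, and write $B=\{b_1,\dots,b_n\}$. By binary search, it suffices to decide whether the maximum is at least a given integer $\theta$ with $|\theta|\le kK^2$. On the domain of all $(x,y)\in(-K-1,K+1)^k\times\mathbb R$, define
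$$p_a=1-4k^2K^2\|x-a\|_2^2\quad(a\in A),\qquad q_j=2b_j\cdot x-2\theta+1-32kK^2(y-j)^2\quad(1\le j\le n).$$
Each of these $m=2n$ polynomials gives one instance, with loss $0$ where it is positive and $1$ elsewhere.

The sets $\{p_a>0\}$ are pairwise disjoint. So are the sets $\{q_j>0\}$, because $q_j>0$ forces $|y-j|<1/2$. If $p_a>0$ and $q_j>0$ at some point, then
$$a\cdot b_j>x\cdot b_j-\tfrac12>\theta-1,$$
so $a\cdot b_j\ge\theta$. Conversely, if $a\cdot b_j\ge\theta$, both polynomials are positive near $(a,j)$. Thus the answer is yes exactly when $\mathrm{OPT}\le m-2$.

If the answer is no, all $m$ sets are disjoint and $R_\Sigma\le m+1$. Run the supposed algorithm for its time bound at $R_\Sigma=m+1$, and answer yes if it has not stopped. Since $f(k+1)=n^{o(1)}$ and $L=O(\log n)$, this computes the maximum in time $n^{2-\Omega(1)}$, a contradiction. ∎

For convex polyhedral pieces, the running time in [BSS24] is polynomial in the number of inequalities per piece. The second bound shows that this is impossible for curved pieces, so some dependence of the form $s^{\Omega(d)}$ is needed in Theorem 3.7. A related hardness result for norm maximization appears in [KKW15].

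**Theorem 5.2.** *Consider one instance with $s$ quadratic inequalities and at most $s+1$ pieces, each a conjunction of these inequalities or their negations. Deciding whether $\mathrm{OPT}=0$ is W[1]-hard in $d$. Under ETH, it cannot be done in time $f(d)s^{o(d)}L^{O(1)}$ for any computable $f$.*

*Proof.* We reduce from finding a $d$-clique in a graph on $\{1,\dots,n\}$. That problem is W[1]-hard and has no $f(d)n^{o(d)}$ algorithm under ETH [CHKX06].

Let $\mathcal P=(\frac12,n+\frac12)^d$. For all $i<j$ and all ordered pairs $(a,b)$ that are not edges, including those with $a=b$, take the inequality
$$2(x_i-a)^2+2(x_j-b)^2-1>0 .$$
The tree tests these $s\le d^2n^2$ inequalities in turn. It returns loss $1$ at the first failure and loss $0$ if all hold.

A clique gives an integer point near which all the inequalities hold. Conversely, suppose they all hold at $x$, and round each $x_i$ to a nearest integer $a_i$. Then $2(x_i-a_i)^2+2(x_j-a_j)^2\le1$, so $(a_i,a_j)$ is an edge for all $i<j$. ∎

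## 6 Conclusion

Output-sensitive ERM does not require convex pieces. Signed representations give the $\tilde O(tR)$ enumeration bound, previously known for hyperplanes, for polynomial boundaries of any fixed degree. Two questions remain. Can the dependence on $d$ be made singly exponential? Can the same running time be achieved when lower-dimensional pieces, which arise from ties, must also be listed?

## References

[AES26] P. K. Agarwal, E. Ezra, M. Sharir. Nearly-tight bounds for vertical decomposition in three and four dimensions. arXiv:2605.09234.

[AF96] D. Avis, K. Fukuda. Reverse search for enumeration. *Discrete Appl. Math.*, 1996.

[BDD+21] M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, E. Vitercik. How much data is sufficient to learn high-performing algorithms? *STOC*, 2021.

[BDL20] M.-F. Balcan, T. Dick, M. Lang. Learning to link. *ICLR*, 2020.

[BIW22] P. Bartlett, P. Indyk, T. Wagner. Generalization bounds for data-driven numerical linear algebra. *COLT*, 2022.

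[BKR86] M. Ben-Or, D. Kozen, J. Reif. The complexity of elementary algebra and geometry. *J. Comput. Syst. Sci.*, 1986.

[BPR06] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[BS21] M.-F. Balcan, D. Sharma. Data driven semi-supervised learning. *NeurIPS*, 2021.

[BSS24] M.-F. Balcan, C. Seiler, D. Sharma. Accelerating ERM for data-driven algorithm design using output-sensitive techniques. *NeurIPS*, 2024. Numbering follows arXiv:2204.03569.

[Che20] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory Comput.*, 2020. We use Theorem 1.14 of arXiv:1802.02325.

[CHKX06] J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 2006.

[Col75] G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *LNCS* 33, 1975.

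[GMP+15] X. Goaoc, J. Matoušek, P. Paták, Z. Safernová, M. Tancer. Simplifying inclusion–exclusion formulas. *Combin. Probab. Comput.*, 2015.

[GR16] R. Gupta, T. Roughgarden. A PAC approach to application-specific algorithm selection. *ITCS*, 2016.

[KKW15] C. Knauer, S. König, D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete Comput. Geom.*, 2015.

[Law91] J. Lawrence. Polytope volume computation. *Math. Comp.*, 1991.

[Len84] A. K. Lenstra. Factoring multivariate integral polynomials. *Theoret. Comput. Sci.*, 1984.

[McC93] S. McCallum. Solving polynomial strict inequalities using cylindrical algebraic decomposition. *Comput. J.*, 1993.

[RC18] M. Rada, M. Černý. A new algorithm for enumeration of cells of hyperplane arrangements and a comparison with Avis and Fukuda's reverse search. *SIAM J. Discrete Math.*, 2018.

[Sha26] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

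[Sle99] N. Sleumer. Output-sensitive cell enumeration in hyperplane arrangements. *Nordic J. Comput.*, 1999.

[Smo97] R. Smolensky. Well-known bound for the VC-dimension made easy. *Comput. Complexity*, 1997.

[VG87] A. N. Varchenko, I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.*, 1987.

[War68] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

## Appendix A. Computing with normal forms

We first show that each iterated limit $\tau_\phi^\epsilon$ can be computed by evaluation at one rational point.

**Lemma A.1.** *Let $Q$ be the finite set of all nonzero polynomials of size $(D,B)$ in $d$ variables. Let $\phi$ be a flag whose polynomials lie in $Q$, and let $\epsilon\in\{\pm1\}^d$. In time $(2D)^{2^{O(d)}}B^{O(1)}$ one can do one of the following:*

* *report correctly that $\tau_\phi^\epsilon h=0$ for every $Q$-regular $h$;*
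* *find a rational point $z\in U(Q)$ with $\tau_\phi^\epsilon h=h(z)$ for every $Q$-regular $h$.*

*Proof.* The sets $Q_k$ are never computed. We use only the size bound $(D',D'B)$ from Lemma 3.1(b), which does not depend on $|Q|$. The polynomial of $w_k$ is irreducible and free of $x_{k+1},\dots,x_d$. It therefore survives every projection down to $Q_k$, so $w_k$ belongs to $Q_k$.

We choose $z_1,z_2,\dots$ in order, maintaining $(z_1,\dots,z_k)\in U(Q_k)$ and
$$\tau_{w_1}^{\epsilon_1}\cdots\tau_{w_k}^{\epsilon_k}g=g(z_1,\dots,z_k)\quad\text{for every $Q_k$-regular }g. \tag{4}$$
This is trivial for $k=0$. Suppose it holds for $z'=(z_1,\dots,z_{k-1})$, which has bit length $\ell$. If $g$ is $Q_k$-regular, then $\tau_{w_k}^{\epsilon_k}g$ is $Q_{k-1}$-regular. So the left side of (4) equals $(\tau_{w_k}^{\epsilon_k}g)(z')$.

Since $z'\in U(Q_{k-1})$, each member of $Q_k$ specializes at $z'$ to a nonzero polynomial in $x_k$. Clear denominators and apply (F3) to products of two such polynomials. This gives an explicit $M=(2dD')^{O(1)}(B+\ell)$ such that all their real roots lie in $(-2^M,2^M)$, and any two distinct roots are more than $2^{-M}$ apart. There are three cases.

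* If $w_k=\bot$ and $\epsilon_k=-1$, or if $w_k\ne\bot$ and $\xi_{w_k}(z')$ does not exist, the left side of (4) is zero for every $Q_k$-regular $g$. For $Q$-regular $h$, the function $\tau_{w_{k+1}}^{\epsilon_{k+1}}\cdots\tau_{w_d}^{\epsilon_d}h$ is such a $g$. We report zero.
* If $w_k=\bot$ and $\epsilon_k=+1$, take $z_k=-2^M$.
* Otherwise use (F3) to find a dyadic $z_k$ with $O(M)$ bits such that $0<\epsilon_k(z_k-\xi_{w_k}(z'))<2^{-M}$.

In the last two cases $z_k$ is not a root, and no root lies strictly between $z_k$ and the place where the limit is taken. Hence $(z',z_k)\in U(Q_k)$ and (4) holds. Each of the $d$ steps multiplies $B+\ell$ by at most $(2dD')^{O(1)}$, which gives the time bound. ∎

*Proof of Lemma 3.3.* The function $h$ is regular for the set of all nonzero polynomials of size $(\Delta,L)$. By Lemma 3.1, the polynomials in every flag of its normal form have size $(\kappa_0,\kappa_0L)$, for one fixed $\kappa_0=(2\Delta)^{2^{O(d)}}$. This holds however $h$ was computed, so sizes do not grow under repeated use of the lemma. By Lemma 3.2, the coefficients are integers of absolute value at most $2^d$.

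(a) We may assume $p\ne0$. By (1) and linearity,
$$\lambda_\phi\big(h\,\mathbb I\{p>0\}\big)=\sum_\psi\lambda_\psi(h)\,\lambda_\phi\big(H_\psi\,\mathbb I\{p>0\}\big).$$
Fix $\psi$ with $\lambda_\psi(h)\ne0$. The function $H_\psi\,\mathbb I\{p>0\}$ is regular for an explicit set $Q'$ of at most $3d+1$ polynomials of size $(\kappa,\kappa L)$. Compute $\Phi(Q')$ by Lemma 3.1(b). It has at most $\kappa$ flags.

For each of them, compute the coefficient from (2) and Lemma A.1, using a size bound that covers both $Q'$ and the flag. This requires evaluating $H_\psi\,\mathbb I\{p>0\}$ at no more than $2^d$ rational points of $U(Q')$, which is univariate root isolation. So each $\psi$ takes time $\tilde O(1)$. Sort the at most $\kappa\|h\|$ resulting terms by flag, add their coefficients, and delete zeros.

(b) Choose a size bound $(\kappa,\kappa L)$ that is at least $(\Delta,L)$ and covers the polynomials for which the terms $H_\psi$ of $h$ are regular. Take any $\phi$ with $\lambda_\phi(h)\ne0$. By (2), $\tau_\phi^\epsilon h=1$ for some $\epsilon$. So one of the at most $2^d$ points from Lemma A.1 lies in $C$, and no nonzero polynomial of size $(\Delta,L)$ vanishes there. Both sides of (1) are locally constant at these points. We can therefore recognize the right point by evaluating (1), in time $\tilde O(\|h\|)$.

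(c) Introduce a new first coordinate $x_0$, and put
$$g(x_0,x)=h(x)\,\mathbb I\{x_0-p(x)>0\}=\sum_\psi\lambda_\psi(h)\,H_\psi(x)\,\mathbb I\{x_0-p(x)>0\}.$$
The method of (a), in dimension $d+1$, computes the normal form of $g\ne0$. The first wall of each of its flags specifies a real algebraic number, or $-\infty$ if the wall is $\bot$. Let $a$ be the least of these, found using (F3). Let $\mu$ be the essential infimum of $p$ on $C$. We claim that $a=\mu$.

By (1), $g$ vanishes almost everywhere on $\{x_0<a\}$. Hence $\mu\ge a$.

Conversely, $g$ vanishes almost everywhere on $\{x_0<\mu\}$. Limits in $x_1,\dots,x_d$ leave $x_0$ fixed. So for every flag $(w_0,\dots,w_d)$, the univariate step function $\partial_{w_1}\cdots\partial_{w_d}g$ vanishes on $(-\infty,\mu)$. If $w_0$ specifies a value below $\mu$, applying $\partial_{w_0}$ to it gives zero. Hence $a\ge\mu$. ∎
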